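# The $T^{1/4}$ Barrier: How Much Stochastic Contexts Can Help in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far stochastic contexts can reduce the instance-independent regret of contextual linear bandits, compared with adversarial contexts. The reward noise is i.i.d. from an arbitrary known law of finite variance. Ghosh and Sankararaman (2022) claimed a reduction from $\sqrt T$ to $\mathrm{polylog}(T)$. We show that this happens for no noise law, and that the true threshold is $T^{1/4}$. If adversarial contexts force regret $T^{a-o(1)}$ with $a>1/4$, then every nondegenerate context distribution forces $T^{1-1/(4a)-o(1)}$ at all horizons, and $T^{a-o(1)}$ along a subsequence. In contrast, there is a sub-Gaussian noise law for which adversarial contexts force $T^{1/4-o(1)}$ at all horizons and $T^{1/2-o(1)}$ along a subsequence, while every context distribution with a density allows *bounded* regret, uniformly in the parameter. Both statements follow from sharp inequalities between the growth exponents of the two minimax regrets.

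## 1 INTRODUCTION

In a contextual linear bandit, a learner is shown $K$ feature vectors in each round, selects one, and receives a noisy linear function of it as reward. When an adversary chooses the features and the noise is Gaussian, the optimal regret over $T$ rounds is of order $\sqrt T$, up to logarithms (Chu et al., 2011; Li et al., 2019). Features are often better modelled as random draws, and one may hope that this makes learning easier.

Ghosh and Sankararaman (2022) put this hope in its strongest form. They claim that random contexts with a well-conditioned covariance allow $\mathrm{polylog}(T)$ regret uniformly over the unknown parameter, and they ask for a lower bound.

The claim fails for Gaussian noise, by a standard two-point argument (Section 5.1). This does not settle whether stochastic contexts can help. Gaussian noise is hard for all nondegenerate contexts, and uniform noise is easy for all contexts. To isolate the effect of the contexts, one has to hold the noise law fixed and compare the two models. We therefore ask:

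> *For a fixed noise law, which regret lower bounds for adversarial contexts can stochastic contexts break?*

The answer has a sharp threshold. A lower bound of order $T^a$ with $a>1/4$ can never be turned into an upper bound with a smaller exponent, whatever the noise law and the nondegenerate context distribution. A lower bound of order $T^{1/4-o(1)}$ can collapse to a constant. To our knowledge, this is also the first polynomial separation in $T$ between the instance-independent regrets of the two models under the same i.i.d. noise.

### 1.1 Our Contributions

#### 1.1.1 A sharp comparison

A regret curve has a lower and an upper growth exponent. We find the smallest possible exponents under stochastic contexts, as a function of the exponents under adversarial contexts (Theorems 5.2 and 5.3). We also prove a sharp inequality in the opposite direction. The threshold $1/4$ follows with no assumption on the noise beyond finite variance (Corollary 5.4).

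#### 1.1.2 Algorithmic

Under a mild continuity condition on the noise, one optimistic likelihood algorithm is minimax optimal up to logarithms in two settings at once: for adversarial contexts, and for every context distribution with a density (Theorem 5.1). The adversarial rate is determined by the Hellinger distance between the noise and its shift by $u$. The stochastic rate is determined by the running maximum of this function of $u$.

#### 1.1.3 Technical novelty

Adversarial contexts are hard when the noise has *near-periods*, that is, shifts that are difficult to detect. Contexts with a density randomize the shift, so they are hard only when all small shifts are difficult to detect. We show that a lower bound valid at every horizon supplies a chain of near-periods, and we expand an arbitrary shift along this chain. An exponent above $1/4$ makes the expansion converge. The same argument proves the continuity condition, which is why the threshold needs no regularity assumption.

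## 2 RELATED WORK

**Contextual Bandits:** Logarithmic or polylogarithmic regret under stochastic contexts is known under margin, gap or anti-concentration conditions (Goldenshluger and Zeevi, 2013; Hao et al., 2020; Bastani et al., 2021; Kim and Oh, 2024). With Gaussian noise, such bounds cannot be uniform over a ball of parameters. Hanna et al. (2023) reduce stochastic contexts to a fixed action set, at the $\sqrt T$ rate. Lumbreras and Tomamichel (2024) obtain polylogarithmic minimax regret in a different model, where the noise vanishes near the optimal action.

**Irregular Noise:** The link between Hellinger distance and estimation rates goes back to Le Cam (1973) and Donoho and Liu (1991). Compton and Valiant (2025) study when the two-point rate is attainable in location estimation. Compton and Schramm (2026) use this benchmark in linear regression.

The closest antecedent of our construction is due to Gupta et al. (2022). They perturb a Gaussian density by a sawtooth, and observe that a shift by a whole number of teeth is hard to detect. Our examples superpose infinitely many such ripples. We also take from them the device of adding Gaussian noise before computing a likelihood. Periodic observations of a continuous random design underlie the continuous LWE problem of Bruna et al. (2021).

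**Optimistic Likelihood Methods:** Our algorithm and its adversarial analysis adapt optimistic maximum likelihood and the $\ell_1$ eluder argument of Liu et al. (2022), which builds on Russo and Van Roy (2013). Foster et al. (2021) develop a general Hellinger theory of regret. What is new here is the comparison between the two context models. We borrow the word *transference* from the analogous inequalities between exponents in Diophantine approximation.

## 3 PROBLEM SETUP

Fix $d\ge1$ and $K\ge2$. In round $t$ the learner sees contexts $x_{1,t},\dots,x_{K,t}$ in the unit ball of $\mathbb R^d$. It selects one of them, denoted $X_t$, and observes
$$y_t=\langle X_t,\theta^*\rangle+\xi_t,\qquad \|\theta^*\|\le1 .$$
The noise $\xi_t$ has law $P$ and is independent of everything that precedes it. A *noise law* is any $P$ with mean zero and variance at most one. The learner knows $P$ but not $\theta^*$.

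**Stochastic Assumptions:** In the adversarial model, the contexts may depend arbitrarily on the past. In the stochastic model, the tuples $(x_{1,t},\dots,x_{K,t})$ are i.i.d. from a law $\nu$. The arms within a tuple may be dependent. We call $\nu$ *nondegenerate* if the arms are not almost surely all equal. Equivalently,
$$\sigma_\nu:=\max_{\|e\|=1}\mathbb E\Big[\max_i\langle x_{i,t},e\rangle-\min_i\langle x_{i,t},e\rangle\Big]>0 .$$
We say that $\nu$ *has a density* if it is absolutely continuous on $\mathbb R^{dK}$.

**Example:** Independent arms that are uniform on $[-1/\sqrt d,1/\sqrt d]^d$ have a density. Independent arms that are uniform on the vertices of this cube are nondegenerate but have no density. Both satisfy the assumptions of Ghosh and Sankararaman (2022).

**Performance Metric:** The regret of an algorithm is $\mathbb E\sum_{t\le T}\max_i\langle x_{i,t}-X_t,\theta^*\rangle$. Let $R_T^\nu$ be its minimax value over $\theta^*$ in the stochastic model. Let $R_T^{\rm adv}$ be its minimax value over $\theta^*$ and the adversary. Clearly $R_T^\nu\le R_T^{\rm adv}$. Define
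$$a_-=\liminf_{T\to\infty}\frac{\log R_T^{\rm adv}}{\log T},\qquad a_+=\limsup_{T\to\infty}\frac{\log R_T^{\rm adv}}{\log T},$$
and define $s_-,s_+$ in the same way from $R_T^\nu$. Unless they are called absolute, constants $c,C>0$ may depend on $d,K,P,\nu$ and on fixed exponents. They never depend on $T$ or $\theta^*$.

**Noise Profile:** Let $\mathrm{Hel}^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$. For a law $Q$ on $\mathbb R$, put
$$H(u)=\mathrm{Hel}\big(Q,Q(\cdot-u)\big),\qquad H^*(u)=\sup_{|w|\le u}H(w),\qquad h=H^2,\qquad h^*=(H^*)^2 .$$
For real $T\ge1$, put
$$A_T=\sup_{0<u\le2}u\min\Big\{T,\frac1{h(u)}\Big\},\qquad B_T=\sup_{0<u\le2}u\min\Big\{T,\frac1{h^*(u)}\Big\}.$$
Both are nondecreasing in $T$, and at most double when $T$ doubles. Also $2\le B_T\le A_T\le2T$. These quantities refer to $P$ unless another law is indicated, as in $H_Q$ or $A_T(Q)$. We write $Q_\eta=Q*N(0,\eta^2)$.

We call $P$ *regular* if $h^*(u)\le C\exp(-\sqrt{\log(1/u)})$ for $0<u<1$. This is weaker than any Hölder bound on $H$. It holds, for instance, for every density of bounded variation.

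**Lemma 3.1.** *Let $Q$ have variance at most $2$.*

1. *$H$ is even and subadditive. For $\epsilon,w>0$,*
$$H^*(\epsilon)\le\frac\epsilon wH(w)+H^*(w)\le\Big(1+\frac\epsilon w\Big)H^*(w).$$
2. *$H(u)\ge u/5$ for $0\le u\le2$. Hence $A_T\le5\sqrt T$.*
3. *$H_{Q_\eta}(u)$ is nonincreasing in $\eta$. For $\zeta,\eta>0$, we have $\mathrm{Hel}(Q,Q_\zeta)\le(1+\zeta/\eta)H_Q^*(\eta)$.*

## 4 Blurred Optimistic Likelihood (BOL)

The likelihood under $P$ may be very rough, or may not exist. The algorithm therefore blurs the rewards slightly and searches a finite net. For $n\ge3$, let $\eta_n=\exp(-\log^2n)$, and let $g_n$ be the density of $P_{\eta_n}$. Let $\Theta_n$ be an $(\eta_n/n^4)$-net of the unit ball, contained in that ball, with at most $(3n^4/\eta_n)^d$ points. Put $M_n=n^2|\Theta_n|$.

**Algorithm 1 (BOL).** Play arbitrarily in the first three rounds. In round $n+1$, for $n\ge3$:

1. Draw fresh standard Gaussians $Z_1,\dots,Z_n$, and set
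$$\mathcal L_n(\theta)=\prod_{s\le n}g_n\big(y_s+\eta_nZ_s-\langle X_s,\theta\rangle\big).$$
2. Form $\mathcal C_n=\{\theta\in\Theta_n:\ 4M_n^2\,\mathcal L_n(\theta)\ge\max_{\Theta_n}\mathcal L_n\}$.
3. Choose $(i,\tilde\theta_{n+1})\in[K]\times\mathcal C_n$ to maximize $\langle x_{i,n+1},\tilde\theta_{n+1}\rangle$, and play arm $i$.

BOL does not need to know the horizon, the context distribution, or which model it faces.

## 5 Regret Guarantees

We first identify the two minimax regrets.

**Theorem 5.1 (Rates).** *Let $P$ be a noise law and $T\ge4$.*

1. *$R_T^{\rm adv}\ge A_T/32$, and $R_T^\nu\ge\sigma_\nu B_T/64$ for every $\nu$.*
2. *Against any contexts, BOL has regret at most $Cd^2\log^4T\cdot\max_{3\le n\le T}A_n(P_{\eta_n})$, with $C$ absolute. If $P$ is regular, its regret is at most $CA_T\log^4T$.*
3. *If $P$ is regular and $\nu$ has a density, BOL has regret at most $CB_T\log^3T$. If in addition $h^*(u)\ge cu\log^4(1/u)$ for all small $u$, its regret is bounded uniformly in $T$ and $\theta^*$.*

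In particular, for nondegenerate $\nu$ all four exponents lie in $[0,1/2]$. When $a_->0$, put
$$F=\frac1{a_-}-2,\qquad G=\frac1{a_+}-2,\qquad \kappa=1-\frac{F-G}2=1-\frac12\Big(\frac1{a_-}-\frac1{a_+}\Big).$$
Then $F\ge G\ge0$ and $\kappa\le1$. The next two theorems are our main results.

**Theorem 5.2 (Transference).** *Let $P$ be a noise law and let $\nu$ be nondegenerate.*

1. *If $a_->1/4$, then $P$ is regular.*
2. *If $P$ is regular, $a_->0$ and $\kappa>0$, then*
$$s_-\ge\frac{\kappa}{2\kappa+F},\qquad s_+\ge\frac{\kappa}{2\kappa+G}.\tag{1}$$
3. *If $P$ is regular, $\nu$ has a density and $s_->0$, then*
$$\frac12-a_+\ge\frac{s_-}{s_+}\Big(\frac12-s_+\Big).\tag{2}$$

**Theorem 5.3 (Sharpness).** *Let $0<a_-\le a_+\le1/2$ be any numbers with $\kappa\ge0$. There is a regular, $1$-sub-Gaussian noise law with these adversarial exponents, whose density is continuous and everywhere within $1\%$ of the standard Gaussian density, such that for every $\nu$ with a density:*

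1. *if $\kappa>0$, equality holds throughout (1) and (2);*
2. *if $\kappa=0$, then $\sup_TR_T^\nu<\infty$.*

**Corollary 5.4 (The $T^{1/4}$ barrier).**

1. *Let $P$ be any noise law with $R_T^{\rm adv}\ge T^{a-o(1)}$ for some $a>1/4$. For every nondegenerate $\nu$,*
$$R_T^\nu\ge T^{1-\frac1{4a}-o(1)},\qquad\text{and}\qquad R_T^\nu\ge T^{a-o(1)}\ \text{ along a subsequence}.$$
*Neither exponent can be increased, for any $a\in(1/4,1/2]$.*
2. *There is a $1$-sub-Gaussian law with $R_T^{\rm adv}\ge T^{1/4-o(1)}$, and $R_T^{\rm adv}\ge T^{1/2-o(1)}$ along a subsequence, such that $R_T^\nu=O(1)$ for every $\nu$ with a density.*

All proofs are in the Appendix.

**Remark 5.5.** For regular noise and contexts with a density, instance-independent polylogarithmic regret is possible exactly when $h^*(u)\ge u/\mathrm{polylog}(1/u)$ for small $u$. This follows from Theorem 5.1; for necessity, evaluate $B_T$ at $T=u^{-2}$.

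**Remark 5.6.** For a unimodal density, $h$ is nondecreasing on $[0,\infty)$. Indeed, the level sets of the square root of the density are nested intervals, and the overlap of two nested intervals cannot grow as one is shifted further. Thus $A_T=B_T$. Uniform noise, for example, allows polylogarithmic regret in both models.

**Remark 5.7.** Suppose that $P$ is regular and $\nu$ has a density. If either regret equals $T^{a+o(1)}$ with $a>0$, then so does the other, by (1) and (2). The uneven growth in Corollary 5.4(2) is therefore necessary.

### 5.1 Special Case: Contexts from the Cube

Take Gaussian noise and two independent arms that are uniform on $[-1/\sqrt d,1/\sqrt d]^d$. Then $h^*(u)\le u^2/8$, so $B_T\ge\sqrt T$. Also $\sigma_\nu\ge2/(3\sqrt d)$. Theorem 5.1(1) gives
$$R_T^\nu\ge\tfrac1{96}\sqrt{T/d}\qquad\text{for every }d.$$
Theorem 5.1 of Ghosh and Sankararaman (2022), with $\delta=1/T$ and $d$ of order $\log^2T$, would give polylogarithmic expected regret. That theorem is therefore false. Its proof uses a regret bound proportional to $\|\theta^*\|\sqrt T$, which cannot hold when $\|\theta^*\|$ is of order $T^{-1/2}$.

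Now take the noise of Corollary 5.4(2). The solid cube gives bounded regret. Its vertices, which have the same mean and covariance, give regret at least $cA_T$ (Appendix C.1). Up to logarithms, they are as hard as adversarial contexts. So the benefit comes from the continuity of the contexts, and a covariance condition does not ensure it.

### 5.2 Proof Sketch

*Rates:* A parameter error $v$ shifts the reward by $\langle X_t,v\rangle$. An adversary can make this shift equal to one value $\pm u$ in every round, so that detection takes $1/h(u)$ rounds. Contexts with a density produce a well-detectable shift with constant probability, so detection takes about $1/h^*(\|v\|)$ rounds.

*Transference:* Suppose that adversarial regret reaches level $r$ by time $r^{1/a}$. Then there is a shift $w_r\lesssim1/r$ with $H(w_r)/w_r\lesssim r^{1/(2a)-1}$. Divide a given shift by $w_r$, divide the remainder by $w_{2r}$, and continue. The remainder left at level $r$ costs about $r^{1/(2a)-2}$ in Hellinger distance. These costs are summable when $a>1/4$.

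*Sharpness:* Add a ripple of period $u$ and constant amplitude to a Gaussian density. Shifts by multiples of $u$ preserve the ripple, so adversarial regret grows like $\sqrt T$ until it reaches $1/u$. It stays at that level until $T=u^{-4}$. Contexts with a density can exploit the ripple almost at once. Ripples at increasingly fine scales repeat this pattern indefinitely.

## 6 Near-Periods

The two lemmas of this section carry the comparison between $A_T$ and $B_T$. They apply to any law of variance at most $2$.

**Definition 6.1.** For $r\ge2$, an *$r$-period* is a number $w\in(0,2]$ with $h(w)\le w/r$. Let $D_r$ be the infimum of $H(w)/w$ over all $r$-periods.

The quantity $D_r$ is nondecreasing in $r$, and $D_r\ge1/5$ by Lemma 3.1.

**Lemma 6.2 (Chaining).**

1. *If $A_T>r$, then an $r$-period exists and $D_r\le\sqrt T/r$.*
2. *Every $r$-period $w$ satisfies $w\le1/(rD_r^2)\le25/r$ and $A_{r/w}\ge r$.*
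3. *Suppose that $H^*(u)\to0$ as $u\to0$, and that $r$-periods exist for all $r$. Choose $r$-periods $w_r$ with $H(w_r)\le2D_rw_r$. Then for all $\epsilon>0$ and $r\ge2$,*
$$H^*(\epsilon)\le2D_r\epsilon+2\sum_{j\ge0}w_{2^jr}\,D_{2^{j+1}r}.\tag{3}$$

The second lemma shows that $A_T$ can greatly exceed $B_T$ only if $B$ has been nearly constant over a long range of horizons.

**Lemma 6.3 (Plateaus).** *For every $T\ge1$ there are $1\le T_0\le T_1\le T$ with*
$$T_1\ge A_T/4,\qquad B_{T_1}\le24B_{T_0},\qquad A_T\le24B_{T_0}\sqrt{T_1/T_0}.$$

## 7 Conclusion and Future Work

Under i.i.d. additive noise, stochastic contexts cannot improve a regret exponent above $1/4$, and at $1/4$ they can remove the dependence on $T$ altogether.

Our results concern a known noise law and fixed $d$ and $K$. For laws that are not regular we prove $a_-\le1/4$, but we do not know whether (1) continues to hold. BOL enumerates an exponentially large net. The resemblance of our examples to continuous LWE suggests that the benefit of stochastic contexts may be computationally inaccessible in high dimension. We have not proved this.

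# Supplementary Material

Appendices A and B use Theorem 5.1 and the lemmas of Sections 3 and 6. These are proved independently in Appendices C and D.

## A Proof of Theorem 5.2 and Corollary 5.4

**Part 1.** Fix $a\in(1/4,a_-)$ and put $\gamma=2-1/(2a)\in(0,1)$. Apply the first bound of Theorem 5.1(2) at $T=\lfloor r^{1/a}\rfloor$. For all large $r$, it yields an $n\le r^{1/a}$ with $A_n(P_{\eta_n})>r$. Since $A_n\le2n$, we have $\eta_n\le1/n<2/r$.

Fix a small $\eta>0$ and consider the law $P_\eta$. It has variance at most $2$ and a continuous profile. For every $r\ge2/\eta$, the index $n$ above satisfies $\eta_n\le\eta$. Lemma 3.1(3) then gives $A_n(P_\eta)>r$. By Lemma 6.2, the law $P_\eta$ therefore satisfies
$$D_r\le r^{1/(2a)-1}=r^{1-\gamma},\qquad w_r\le25/r\qquad\text{for all }r\ge2/\eta .$$
Apply (3) with $\epsilon=\eta$ and $r=2/\eta$. This gives $H^*_{P_\eta}(\eta)\le C\eta^\gamma$, with $C$ independent of $\eta$.

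Since $P_{2\eta}=(P_\eta)_{\sqrt3\eta}$, Lemma 3.1(3) gives $\mathrm{Hel}(P_\eta,P_{2\eta})\le C\eta^\gamma$ for all small $\eta$. Thus $(P_{2^{-j}\eta})_{j\ge0}$ is Cauchy in Hellinger distance, and hence converges. Its limit is its weak limit $P$. Summing the distances gives $\mathrm{Hel}(P,P_\eta)\le C\eta^\gamma$. Finally,
$$H_P^*(\eta)\le H^*_{P_\eta}(\eta)+2\,\mathrm{Hel}(P,P_\eta)\le C\eta^\gamma ,$$
so $P$ is regular.

**Part 2.** By Theorem 5.1, the lower and upper exponents of $A_T$ are $1/(2+F)$ and $1/(2+G)$. Fix $\delta\in(0,\kappa)$. Lemma 6.2(1), applied with $T=r^{2+F+\delta}$ and with $T=r^{2+G+\delta}$, gives
$$D_r^2\le r^{F+\delta}\ \text{ for all large }r,\qquad D_r^2\le r^{G+\delta}\ \text{ for arbitrarily large }r.\tag{4}$$
By Lemma 6.2(2), for large $r$ we have
$$r\le A_{r/w_r}\le(r/w_r)^{1/(2+G-\delta)}.$$
Hence $w_r\le r^{-1-G+\delta}$. We also have $w_r\le1/(rD_r^2)$. The geometric mean of these two bounds is
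$$w_r\le r^{-1-G/2+\delta/2}/D_r .$$

Put $k=\kappa-\delta>0$. Since $D$ is nondecreasing, for large $r$ and all $r'\ge r$ we obtain
$$w_{r'}D_{2r'}\le\frac{(r')^{-1-G/2+\delta/2}\,(2r')^{F/2+\delta/2}}{D_r}\le\frac{C(r')^{-k}}{D_r}.$$
Take $\epsilon=r^{-k}/D_r^2$, which is at most $2$ for large $r$. Then (3) gives $H^*(\epsilon)\le Cr^{-k}/D_r$. With $T_r=r^{2k}D_r^2$, this reads $h^*(\epsilon)\le C/T_r$. Therefore
$$B_{T_r}\ge c\,\epsilon T_r=c\,r^k .$$

By (4) and the monotonicity of $B$, its lower exponent is at least $k/(2k+F+\delta)$, and its upper exponent is at least $k/(2k+G+\delta)$. Let $\delta\to0$ and apply Theorem 5.1(1).

**Part 3.** By Theorem 5.1, the exponents of $B_T$ are $s_\pm$. Take $T_0,T_1$ from Lemma 6.3, and put $Y=B_{T_0}$. As $T\to\infty$, we have $T_1\ge A_T/4\ge B_T/4\to\infty$, and
$$T_1^{s_--o(1)}\le B_{T_1}/24\le Y\le2T_0\le2T_1 .$$
So $T_0\to\infty$ as well, and $T_0\ge Y^{1/s_+-o(1)}$. Since $1-1/(2s_+)\le0$,
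$$A_T\le24\sqrt{T_1}\;Y^{1-1/(2s_+)+o(1)}\le T_1^{q+o(1)},\qquad q=\frac12-\frac{s_-}{s_+}\Big(\frac12-s_+\Big).$$
Here $q\ge s_+>0$ and $T_1\le T$. Theorem 5.1(2) now gives $a_+\le q$. ∎

**Proof of Corollary 5.4.** In part 1 we have $a_-\ge a>1/4$. So $P$ is regular, $F<2$ and $\kappa>0$. Since $2\kappa+F=2+G$, (1) gives
$$s_-\ge\frac12-\frac{F}{2(2+G)}\ge\frac12-\frac F4=1-\frac1{4a_-}\ge1-\frac1{4a}.$$
Moreover $\kappa F-G=(F-G)(1-F/2)\ge0$. Hence
$$s_+\ge\frac1{2+G/\kappa}\ge\frac1{2+F}=a_-\ge a .$$
Theorem 5.3 attains the first bound at $(a_-,a_+)=(a,1/2)$, and the second at $(a,a)$. Part 2 is Theorem 5.3 at $(1/4,1/2)$, where $\kappa=0$. ∎

## B Proof of Theorem 5.3

If $F=0$, then $G=0$. The standard Gaussian works in this case, because $A_T=B_T\asymp\sqrt T$. Assume from now on that $F>0$.

**Construction.** Let
$$m_k=k^2\ \text{ if }G=F,\qquad m_k=(F/G)^k\ \text{ if }0<G<F,\qquad m_k=k!\ \text{ if }G=0 .$$
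In every case $m_{k-1}/m_k\to G/F$, $m_k-m_{k-1}\to\infty$, and $\sqrt{m_{k+1}}=o(m_{k-1})$.

Let $L_k$ and $S_k$ be $2^{Fm_k/2}$ and $2^{\kappa m_k}m_k^{-4}$ respectively, each rounded up to an integer power of two. Define
$$\lambda_k=\frac1{S_kL_{k-1}},\qquad u_k=\frac{\lambda_k}{L_k},\qquad V_k=\frac1{u_kL_{k-1}^2}=\frac{S_kL_k}{L_{k-1}} .$$
The $k$-th ripple will have amplitude $\lambda_k$ and period $u_k$. As $k\to\infty$,
$$\frac1{m_k}\big(\log_2L_{k-1},\ \log_2L_k,\ \log_2S_k,\ \log_2V_k\big)\to\Big(\frac G2,\ \frac F2,\ \kappa,\ 1\Big).\tag{5}$$
Since $\kappa\ge0$, we also have $\sum_{j\ge k}\lambda_j\le C2^{-Fm_{k-1}/4}$.

Choose $k_0$ so large that $\sum_{k\ge k_0}\lambda_k\le1/300$ and the following hold from index $k_0$ onward:

- the $u_k$ are strictly decreasing powers of two, all at most $1$;
- $L_k$ and $V_k$ are strictly increasing, and $V_k>1$;
- if $\kappa>0$, then $S_k$ is strictly increasing and $S_k>1$.

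With $\phi$ the standard Gaussian density and $\omega_k=2\pi/u_k$, let $P$ have density
$$p(z)=\frac{\phi(z)}{N}\Big(1+\sum_{k\ge k_0}\lambda_k\cos(\omega_kz)\Big),\qquad N=1+\sum_{k\ge k_0}\lambda_ke^{-\omega_k^2/2}.$$
This density is continuous and within $1\%$ of $\phi$. For real $t$,
$$\mathbb Ee^{t\xi}=\frac{e^{t^2/2}}N\Big(1+\sum_{k\ge k_0}\lambda_ke^{-\omega_k^2/2}\cos(t\omega_k)\Big)\le e^{t^2/2}.$$
So $P$ is $1$-sub-Gaussian, with mean zero and variance at most one.

**The profile.** For $0\le u\le2$, we claim that
$$c\Big(u+\max_j\lambda_j\Big|\sin\frac{\pi u}{u_j}\Big|\Big)\le H(u)\le C\Big(u+\sum_j\lambda_j\Big|\sin\frac{\pi u}{u_j}\Big|\Big).\tag{6}$$
For the upper bound, write $\sqrt p=\sqrt\phi\cdot\sqrt{p/\phi}$. A shift by $u$ changes the first factor by at most $Cu$ in $L^2$. It changes the second, which is close to $1$, by at most $C\sum_j\lambda_j|\sin(\pi u/u_j)|$ uniformly.

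For the lower bound, note that the characteristic function $\hat p$ is a sum of positive Gaussian terms. One of these terms gives $\hat p(\omega_j)\ge\lambda_j/3$. Now use
$$\hat p(\omega_j)\,|e^{i\omega_ju}-1|\le\|p-p(\cdot-u)\|_1\le2\sqrt2\,H(u),$$
together with Lemma 3.1(2).

**Regularity.** Let $u_{k+1}<u\le u_k$. The $L_j$ grow at least geometrically, so (6) gives
$$H^*(u)\le C\Big(uL_k+\sum_{j>k}\lambda_j\Big)\le C\sum_{j\ge k}\lambda_j\le C2^{-Fm_{k-1}/4}.$$
Also $\sqrt{\log(1/u)}\le C\sqrt{m_{k+1}}=o(m_{k-1})$. Hence $P$ is regular.

**The two regrets.** We show that
$$A_T\asymp\max_{k\ge k_0}\min\Big\{\frac{\sqrt T}{L_{k-1}},V_k\Big\},\qquad B_T\le C\max_{k\ge k_0}\min\Big\{\frac{\sqrt T}{L_{k-1}},S_k\Big\}.\tag{7}$$

Let $u_k/2<u\le u_{k-1}/2$; for $k=k_0$, use the range $u_{k_0}/2<u\le2$. By (6), we have $H(u)\ge cuL_{k-1}$ and $H^*(u)\ge H(u_k/2)\ge c\lambda_k$. Consequently
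$$\frac{u\sqrt T}{H(u)}\le\frac{C\sqrt T}{L_{k-1}},\qquad\frac u{h(u)}\le CV_k,\qquad\frac u{h^*(u)}\le\frac C{\lambda_kL_{k-1}}=CS_k.\tag{8}$$
Since $\min\{T,1/h^*\}\le\min\{T,1/h\}\le\sqrt T/H$, both upper bounds in (7) follow.

For the lower bound on $A_T$, fix $k$. Let $u$ be the least multiple of $u_k$ that is at least $1/(\sqrt TL_{k-1})$. Then
$$u\le2\max\{u_k,\ 1/(\sqrt TL_{k-1})\}\le2 .$$
This $u$ is a multiple of every $u_j$ with $j\ge k$, so (6) gives $H(u)\le CuL_{k-1}$. Therefore
$$uT\ge\frac{\sqrt T}{L_{k-1}},\qquad\frac u{h(u)}\ge\frac c{uL_{k-1}^2}\ge c\min\Big\{V_k,\frac{\sqrt T}{L_{k-1}}\Big\}.$$
This proves (7).

**Exponents.** The first maximum in (7) equals $V_k$ on $[V_k^2L_{k-1}^2,\,V_k^2L_k^2]$. It equals $\sqrt T/L_k$ on $[V_k^2L_k^2,\,V_{k+1}^2L_k^2]$. Its logarithm divided by $\log T$ is monotone on each of these intervals, so its exponents are determined at their endpoints. By (5), the lower exponent is $1/(2+F)$ and the upper exponent is $1/(2+G)$. By Theorem 5.1, the adversarial exponents are the prescribed ones.

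If $\kappa>0$, the same computation with $S_k$ in place of $V_k$ gives the exponents $\kappa/(2\kappa+F)$ and $\kappa/(2\kappa+G)$. By Theorem 5.1(3), these bound $s_-$ and $s_+$ from above. So equality holds in (1). Both sides of (2) then equal $G/(4+2G)$.

If $\kappa=0$, then on the range of (8) we have $u/h^*(u)\le Cm_k^{-4}$ and $\log(1/u)\le Cm_k$. Hence $h^*(u)\ge cu\log^4(1/u)$ for small $u$. Theorem 5.1(3) gives bounded regret. ∎

## C Proof of Theorem 5.1

### C.1 Lower bounds

Let $e$ attain $\sigma_\nu$, fix $u\in(0,2]$, and consider the parameters $\theta_\pm=\pm ue/2$. Let $\mathbb P_\pm$ be the corresponding laws of the history before round $t$, including the learner's random seed.

The mean of the chosen arm differs by at most $u$ under the two parameters. So each round multiplies the affinity $\int\sqrt{d\mathbb P_+d\mathbb P_-}$ by at least $1-h^*(u)$. If $t-1\le1/(2h^*(u))$, the affinity is at least $1/2$. By Cauchy–Schwarz,
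$$\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12\Big(\int\sqrt{d\mathbb P_+d\mathbb P_-}\Big)^2\ge\frac18 .$$

For any arm, the regrets under $\theta_+$ and $\theta_-$ are nonnegative and sum to
$$\frac u2\Big(\max_i\langle x_{i,t},e\rangle-\min_i\langle x_{i,t},e\rangle\Big).$$
The new contexts are independent of the history. So the two expected regrets sum to at least $u\sigma_\nu/16$ in each of at least $\min\{T,1/(2h^*(u))\}$ rounds. Taking the worse parameter and the supremum over $u$ gives $R_T^\nu\ge\sigma_\nu B_T/64$.

Now let the contexts be $e_1$ and $-e_1$ in every round, repeated as needed. Then $\sigma_\nu=2$, and every arm's mean differs by exactly $\pm u$ under the two parameters. The argument applies with $h$ in place of $h^*$, and gives $R_T^{\rm adv}\ge A_T/32$.

For independent uniform vertices of the cube, the parameters $\pm u\sqrt d\,e_1/2$ have the same property whenever $u\le2/\sqrt d$. Larger $u$ contribute at most $25/u\le13\sqrt d$ to $A_T$. Thus these contexts also force regret $cA_T$.

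### C.2 Confidence sets

Write $H_n,h_n,h_n^*$ for the profiles of $P_{\eta_n}$. Let $\theta_n$ be a point of $\Theta_n$ nearest to $\theta^*$. Put $\ell_n=\log(4M_n^2)$, which is at most an absolute constant times $d\log^2n$.

**Lemma C.1.** *With probability at least $1-3/n^2$, we have $\theta_n\in\mathcal C_n$, and every $\theta\in\mathcal C_n$ satisfies*
$$\sum_{s\le n}h_n(\langle X_s,\theta-\theta^*\rangle)\le\ell_n.\tag{9}$$
*In the stochastic model, on the same event, every $\theta\in\mathcal C_n$ also satisfies*
$$n\,\mathbb E_{x\sim\nu}\min_ih_n(\langle x_i,\theta-\theta^*\rangle)\le\ell_n.\tag{10}$$

*Proof.* The Gaussians $Z_s$ drawn in round $n+1$ are independent of the first $n$ rounds. We may therefore reveal $Z_s$ together with $y_s$. Given the past and $X_s$, the variable $\xi_s+\eta_nZ_s$ has density $g_n$. So the $s$-th factor of
$$\Lambda(\theta)=\sqrt{\mathcal L_n(\theta)/\mathcal L_n(\theta^*)}$$
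has conditional mean $1-h_n(\langle X_s,\theta-\theta^*\rangle)$.

Let $W(\theta)$ be the left side of (9), or of (10) in the stochastic model. Since $1-z\le e^{-z}$, in either case $\mathbb E[\Lambda(\theta)e^{W(\theta)}]\le1$. By Markov's inequality and a union bound, with probability at least $1-2/n^2$,
$$\Lambda(\theta)e^{W(\theta)}\le M_n\qquad\text{for all }\theta\in\Theta_n\text{ and both choices of }W.\tag{11}$$

A shift by at most $\eta_n/n^4$ moves $g_n$ by at most $n^{-4}$ in total variation. Thus each factor $f$ of $\mathcal L_n(\theta_n)/\mathcal L_n(\theta^*)$ has $\mathbb E(1-f)_+\le n^{-4}$. It falls below $1-1/n$ with probability at most $n^{-3}$. With probability at least $1-1/n^2$, it follows that
$$\mathcal L_n(\theta_n)\ge(1-1/n)^n\mathcal L_n(\theta^*)\ge\mathcal L_n(\theta^*)/4 .$$

On both events,
$$\max_{\Theta_n}\mathcal L_n\le M_n^2\mathcal L_n(\theta^*)\le4M_n^2\mathcal L_n(\theta_n),$$
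so $\theta_n\in\mathcal C_n$. Every $\theta\in\mathcal C_n$ has $\mathcal L_n(\theta)\ge\mathcal L_n(\theta_n)/(4M_n^2)$, and hence $\Lambda(\theta)\ge1/(4M_n)$. Now (11) gives $W(\theta)\le\ell_n$. ∎

Call round $n+1$ *good* if this event holds. All other rounds together contribute at most an absolute constant to the expected regret. Put $v_t=\tilde\theta_t-\theta^*$, so that $\|v_t\|\le2$. By optimism, the regret in a good round $t=n+1$ is at most $\langle X_t,v_t\rangle+n^{-4}$.

If $P$ is regular, then $h^*(\eta_n)\le C/n$. Lemma 3.1(3) gives $\mathrm{Hel}(P,P_{\eta_n})\le C/\sqrt n$. By the triangle inequality,
$$h(u)\le2h_n(u)+C/n\qquad\text{for all }u.\tag{12}$$

### C.3 Adversarial contexts

The definition of $A_n$ gives
$$|u|\le A_n(P_{\eta_n})\big(h_n(u)+1/n\big)\qquad\text{for }|u|\le2 .$$
By (9), every good round $t\le T$ therefore satisfies
$$\sum_{s<t}|\langle X_s,v_t\rangle|\le U:=Cd\log^2T\cdot\max_{3\le n\le T}A_n(P_{\eta_n}),$$
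where $C\ge1$ is absolute.

For $\epsilon\in(0,2]$, let $N(\epsilon)$ count the good rounds with $|\langle X_t,v_t\rangle|>\epsilon$. Select each such round independently with probability $\epsilon/(2U)$. Then discard a selected round $t$ if the sum of $|\langle X_s,v_t\rangle|$ over earlier selected rounds exceeds $\epsilon$. By Markov's inequality, a selected round survives with probability at least $1/2$. So there is a subsequence of $m\ge\epsilon N(\epsilon)/(4U)$ rounds along which
$$\sum_{s<t}\langle X_s,v_t\rangle^2\le\epsilon^2<\langle X_t,v_t\rangle^2 .$$

Along this subsequence, let $\Sigma_t=\epsilon^2I+\sum_{s<t}X_sX_s^\top$. Then $v_t^\top\Sigma_tv_t\le5\epsilon^2$, and Cauchy–Schwarz gives $X_t^\top\Sigma_t^{-1}X_t\ge1/5$. Each round of the subsequence thus multiplies the determinant by at least $6/5$. Bounding the determinant by the trace,
$$(6/5)^m\le\Big(1+\frac m{d\epsilon^2}\Big)^d .$$
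This implies $m\le Cd\log(4/\epsilon)$, and so $N(\epsilon)\le CdU\epsilon^{-1}\log(4/\epsilon)$. Hence
$$\sum_{t\text{ good}}|\langle X_t,v_t\rangle|\le1+\int_{1/T}^2N(\epsilon)\,d\epsilon\le CdU\log^2T .$$
This is the first bound in part 2. For regular $P$, (12) gives $A_n(P_{\eta_n})\le CA_n\le CA_T$, and the second bound follows.

### C.4 Contexts with a density

**Lemma C.2.** *If $\nu$ has a density, there is $c>0$ such that for all $n$ and all $v\ne0$,*
$$\mathbb E_{x\sim\nu}\min_ih_n(\langle x_i,v\rangle)\ge c\,h_n^*(\|v\|).$$

*Proof.* Let $f$ be the density of $\nu$. Translation is continuous in $L^1$. So there is $\rho\in(0,1]$ such that $\|f-f(\cdot+z)\|_1\le2^{-K-1}$ whenever $\|z\|\le\sqrt K\rho$.

Choose $\tau\in[0,\rho]$ to maximize $H_n(\tau\|v\|)$, and call the maximum $J$. By Lemma 3.1(1), $J\ge\frac\rho2H_n^*(\|v\|)$. Let $E$ be the set of tuples $x$ with $H_n(\langle x_i,v\rangle)\ge J/2$ for every $i$. For $b\in\{0,1\}^K$, put $z_b=(b_i\tau v/\|v\|)_{i\le K}$.

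By subadditivity, for every real $u$ at least one of $H_n(u)$ and $H_n(u+\tau\|v\|)$ is at least $J/2$. Apply this to each arm. For every $x$, we obtain a $b$ with $x+z_b\in E$. Therefore
$$2^K\nu(E)=\sum_b\int\mathbf 1_E(x+z_b)f(x+z_b)\,dx\ge\int\min_bf(x+z_b)\,dx\ge\frac12 .$$
The lemma holds with $c=2^{-K-5}\rho^2$. ∎

Let $P$ be regular, and put $u=\|v_{n+1}\|$ in a good round. The regret in this round is at most $u+n^{-4}$. By (10), Lemma C.2 and (12),
$$h^*(u)\le C\log^2n/n.\tag{13}$$
The definition of $B_n$ gives
$$u\le B_n\big(h^*(u)+1/n\big)\le CB_n\log^2n/n .$$
Summing over $n\le T$ proves the bound $CB_T\log^3T$.

Finally, suppose that $h^*(u)\ge cu\log^4(1/u)$ for all small $u$. By (13) and Lemma 3.1(2), $u\le C\log n/\sqrt n$. For large $n$, the hypothesis thus applies, and $\log(1/u)\ge c\log n$. Then (13) improves to $u\le C/(n\log^2n)$. This bound is summable and does not depend on $\theta^*$, so the regret is bounded. ∎
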